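# A NEARLY CONSERVED QUANTITY: A SHORT PROOF OF SELECTION–DEVELOPMENT LOCK-IN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An on-policy learner can all but stop sampling a behavior before it has learned to perform that behavior well. Anonymous (2026) quantifies this effect in a three-outcome model: from initial competence $q_0$, the sampling probability falls to $\exp[-(1+o(1))\rho/(2q_0)]$, and selection reverses only after time $\exp[(1+o(1))\rho/(2q_0)]$, where $\rho$ is a ratio of learning rates. The original proof matches asymptotic estimates over several phases of training. We give a self-contained proof that treats the whole descent at once. The expected updates factor exactly, and one differentiation then shows that an explicit function of the policy stays within a constant of its initial value. Every assertion of the theorem follows from this bound. The result is also sharper, since it determines the minimum support and the reversal time up to constant factors.

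## 1 INTRODUCTION

Group Relative Policy Optimization (GRPO) trains a policy by comparing several of its own samples (Shao et al., 2024). A behavior that compares badly is sampled less often and therefore gets less practice. Anonymous (2026) names this feedback *selection–development lock-in* (SDL) and studies it through two variables: the probability $p$ of entering a behavioral region, and the probability $q$ of succeeding there. The main theorem of that paper, its Theorem 2, states that as $q_0\to0$, support crosses any fixed lower threshold while $q/q_0\to1$, and that

$$-\log p_{\min}\sim\frac{\rho}{2q_0},\qquad \log T_{\rm rev}\sim\frac{\rho}{2q_0}. \tag{1}$$

Here $T_{\rm rev}$ is the time at which selection begins to favor the region.

The original argument obtains the sign of selection from a monotone coupling and expands the drifts at $q=0$ and at $p=0$. It then cuts the trajectory at the moving threshold $p=q_0$ and at a small fixed competence, and estimates each piece. We ask whether a single estimate can replace these steps.

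Such an estimate comes from

$$H=\log p-\frac{\rho}{2q(1-q)}. \tag{2}$$

Until selection reverses, the exact dynamics satisfy $|\dot H|\le M|\dot p|$ with $M$ independent of $q_0$. During that period $p$ is a decreasing probability. Hence $H$ changes by at most $M$, however long the period lasts.

This paper contributes (1) an exact factorization of the expected updates, which also gives their signs; (2) a proof of the full theorem without coupling, expansion in $q$, or matching; and (3) error terms $O(1)$ in both relations of Eq. (1), where the original proof gives $O(\log(1/q_0))$ and $o(1/q_0)$. The complete proof is in Appendices A and B and uses no result of the source paper.

## 2 RELATED WORK

**Selection–development lock-in.** The model and Eq. (1) are due to Anonymous (2026), whose proof is the only earlier one we know. The function $\rho/(2q(1-q))$ also comes from that paper: its Eq. (40) integrates the leading-order dynamics after support has become rare. Its sign argument likewise uses the fact that selection is odd under exchanging successes and failures. Our addition is the inequality $|\dot H|\le M|\dot p|$ for the untruncated dynamics, valid from time zero.

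**Finite-group policy gradients.** For binary rewards, expected GRPO updates are known to be polynomial reweightings of the policy gradient (Davis & Recht, 2025; see also Bay & Yearick, 2026). For a policy that can abstain, Che et al. (2026) derive the rare-answer drift $p(2q-1)\sqrt{G-1}$ and observe that infrequent answering starves the learning of correctness. Our factorization uses two standard devices, conditioning on one sample and pairing reflected outcomes. It shows that the factor $p(2q-1)$ is exact at every support level in the SDL model.

**Related theoretical tools.** Conserved quantities are a familiar way to relate the parameter blocks of a gradient flow (Du et al., 2018; Marcotte et al., 2023), and we follow that approach. Exponential lower bounds for softmax policy gradient are known in other environments (Li et al., 2023). In our setting conservation is approximate, so its error must be controlled over an exponentially long time. We do this by bounding the error in terms of the change in $p$.

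## 3 PROBLEM FORMULATION

### 3.1 The canonical model

We use the model of Anonymous (2026) unchanged. A policy has logits $(\ell,h)$, *support* $p=\sigma(\ell)$, and *competence* $q=\sigma(h)$, where $\sigma$ is the logistic function. It produces a success $X^+$, a failure $X^-$, or a competing outcome $Y$:

| Outcome $z$ | $\pi(z)$ | Reward | $\partial_\ell\log\pi(z)$ | $\partial_h\log\pi(z)$ |
|---|---|---|---|---|
| $X^+$ | $pq$ | $1$ | $1-p$ | $1-q$ |
| $X^-$ | $p(1-q)$ | $0$ | $1-p$ | $-q$ |
| $Y$ | $1-p$ | $1/2$ | $-p$ | $0$ |

A group consists of $G\ge2$ independent samples $z_i$. Their rewards $r_i$ have mean $\bar r$ and variance $s_r^2=G^{-1}\sum_i(r_i-\bar r)^2$. The advantages are $\hat A_i=(r_i-\bar r)/s_r$, taken to be zero if $s_r=0$, and the update is

$$(g_\ell,g_h)=\frac1G\sum_{i=1}^G\hat A_i\,\nabla\log\pi(z_i). \tag{3}$$

### 3.2 The expected-update trajectory

Let $\bar g_\ell,\bar g_h$ be the expectations of $g_\ell,g_h$. For fixed learning rates $\eta_s,\eta_d>0$ with $\rho=\eta_s/\eta_d$, the policy starts at $(p_0,q_0)$ and follows

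$$\dot\ell=\eta_s\bar g_\ell,\qquad \dot h=\eta_d\bar g_h. \tag{4}$$

This vector field is smooth and bounded on $\mathbb R^2$. The solution therefore exists for all time and has $0<p,q<1$. The minimum support, reversal time, and effective exposure are

$$p_{\min}=\inf_{t\ge0}p(t),\qquad T_{\rm rev}=\inf\{t:q(t)\ge\tfrac12\},\qquad \tau_{\rm rev}=\int_0^{T_{\rm rev}}p(1-p)^{G-1}\,dt.$$

We write $f\asymp g$ when $f/g$ lies between positive constants that depend only on $G,\rho,p_0$.

## 4 THEORETICAL ANALYSIS

### 4.1 Exact factorization: two weights that agree at zero support

**Proposition 1** (Factorized drifts). *There are polynomials $U(p,q)$ and $V(p,q)$, positive on $[0,1)\times[0,1]$ and equal when $p=0$, such that*

$$\bar g_\ell=p(2q-1)\,U,\qquad \bar g_h=2pq(1-q)\,V. \tag{5}$$

For selection, we pair each group with the group obtained by exchanging successes and failures. For development, we condition on the first sample. Appendix A gives both calculations. Equation (5) contains the sign theorem of Anonymous (2026, Theorem 1): competence always rises, and selection has the sign of $q-1/2$.

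### 4.2 Near conservation: the whole valley from one bound

**Theorem 1** (Support valley and reversal time, up to constant factors). *Fix $G\ge2$, $\rho>0$, and $p_0\in(0,1)$, and let $0<q_0\le1/4$. Then $T_{\rm rev}$ is finite, $p_{\min}=p(T_{\rm rev})$, and*

$$p(t)\asymp\exp\left(\frac{\rho}{2q(t)}-\frac{\rho}{2q_0}\right)\qquad(0\le t\le T_{\rm rev}). \tag{6}$$

*Moreover,*

$$\boxed{\;p_{\min}\asymp e^{-\rho/(2q_0)},\qquad \eta_dT_{\rm rev}\asymp e^{\rho/(2q_0)},\qquad \eta_d\tau_{\rm rev}\asymp q_0^{-1}.\;} \tag{7}$$

*As $q_0\to0$, support reaches each fixed threshold $p_r\in(0,p_0)$ at a time when $q/q_0=1+O(q_0)$.*

Equation (6) restates the boundedness of $H(t)-H(0)$. Evaluating it at $q=1/2$ gives the depth, and evaluating it at $p=p_r$ gives the threshold claim. Inserting it into $dt=dq/\dot q$ leaves an elementary integral for the time. Appendix B carries out these steps.

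Taking logarithms in Eq. (7) gives Eq. (1) with $O(1)$ errors. Theorem 1 thus implies every assertion of Theorem 2 of Anonymous (2026), for the same parameters. It also gives the separation between exposure and sampling time in that paper's Eq. (10).

## 5 CONSISTENCY CHECKS

Neither of the following checks is used in the proof.

**Groups of size two.** For $G=2$, every nonzero advantage is $\pm1$, and Appendix A gives $U=1-p$ and $V=1-p/2$. Differentiation shows that $H-\log(1-p)+1/(2(1-p))$ is then exactly conserved. Hence

$$p_{\min}\sim\frac{p_0}{1-p_0}\exp\left(\frac{p_0}{2(1-p_0)}+\frac{3\rho}{2}\right)e^{-\rho/(2q_0)}.$$

This agrees with Eq. (7) and shows that its constants must depend on $p_0$.

**Reported reversal times.** Anonymous (2026, Appendix I.2) lists reversal times for $G=8$, $p_0=0.2$, and $\rho=1$. Dividing them by $e^{1/(2q_0)}$ gives nearly constant values, as Eq. (7) suggests.

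| $q_0$ | 0.050 | 0.055 | 0.060 | 0.065 | 0.080 |
|---|---|---|---|---|---|
| Reported matched theory, rescaled | 3.8 | 3.8 | 3.8 | 3.8 | 3.8 |
| Reported stochastic median scale, rescaled | 4.2 | 4.4 | 3.8 | 4.3 | 4.3 |

## 6 CONCLUSION

In the canonical SDL model, selection and development carry polynomial weights that agree at zero support. This makes $H$ nearly conserved throughout the descent. Early rarity, the depth of the valley, and the exponential delay all follow from that one fact.

**Limitations and future work.** Like the theorem it reproves, our result concerns the expected-update flow with fixed group size and competitor reward $1/2$. We do not revisit the source paper's separate propositions on other rewards and general learners. A natural next question is how well $H$ is conserved under sampled updates.

## AI USE STATEMENT

An AI system produced the proof and the text. The proof has not been checked in a proof assistant.

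## REPRODUCIBILITY STATEMENT

Section 3 contains every definition needed to check Appendices A and B. No new simulations were run.

## A PROOF OF THE FACTORIZATION

We show that each of $U,V$ equals $\sqrt{G-1}\,(1-p)^{G-1}$ plus a polynomial that is nonnegative on $[0,1]^2$ and vanishes at $p=0$. This implies Proposition 1. Note that a group with one $X^\pm$ and $G-1$ copies of $Y$ has $s_r=\sqrt{G-1}/(2G)$, so its $X^\pm$ sample has advantage $\pm\sqrt{G-1}$.

**Selection.** Consider a group with $k$ successes and $m$ failures, so that $\bar r-1/2=(k-m)/(2G)$. The $\ell$-score is $(1-p)-\mathbf 1\{z=Y\}$, and the advantages sum to zero. Therefore

$$g_\ell=-\frac1G\sum_{i:\,z_i=Y}\hat A_i=\frac{(G-k-m)(k-m)}{2G^2s_r}=:w(k,m),$$

with $w=0$ if $s_r=0$. In particular, $w(k,m)\ge0$ for $k>m$, and $w(1,0)=\sqrt{G-1}/G$. Exchanging $k$ and $m$ reflects the rewards about $1/2$ and preserves $s_r$, so $w(m,k)=-w(k,m)$. Pairing these compositions gives

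$$\bar g_\ell=\sum_{\substack{k>m\ge0\\k+m\le G}}\frac{G!\,w(k,m)}{k!\,m!\,(G-k-m)!}\,p^{k+m}(1-p)^{G-k-m}\left[q^k(1-q)^m-q^m(1-q)^k\right].$$

By telescoping, the bracket equals $(2q-1)\sum_{j=m}^{k-1}q^j(1-q)^{k+m-1-j}$. Each summand is thus $p(2q-1)$ times a polynomial that is nonnegative on $[0,1]^2$. For $(k,m)=(1,0)$ this polynomial is $\sqrt{G-1}\,(1-p)^{G-1}$. In every other case $k+m\ge2$, so it vanishes at $p=0$. Let $U$ be the sum of these polynomials.

**Development.** A success has nonnegative advantage and a failure has nonpositive advantage. By exchangeability,

$$\bar g_h=\mathbb E\big[\hat A_1\,\partial_h\log\pi(z_1)\big]=pq(1-q)\Big(\mathbb E\big[|\hat A_1|\;\big|\;z_1=X^+\big]+\mathbb E\big[|\hat A_1|\;\big|\;z_1=X^-\big]\Big).$$

Each conditional expectation is a finite sum over $(z_2,\dots,z_G)$ of polynomials that are nonnegative on $[0,1]^2$. The term $(Y,\dots,Y)$ is $\sqrt{G-1}\,(1-p)^{G-1}$, and every other term has a factor $p$. Let $V$ be the average of the two conditional expectations. ∎

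## B PROOF OF THE SUPPORT VALLEY AND REVERSAL TIME

### B.1 The nearly conserved quantity

Equations (4) and (5), with $\sigma'=\sigma(1-\sigma)$, give

$$\dot p=\eta_s\,p^2(1-p)(2q-1)\,U,\qquad \dot q=2\eta_d\,p\,q^2(1-q)^2\,V. \tag{8}$$

So $q$ strictly increases, while $p$ decreases before $T_{\rm rev}$ and increases afterward. For $t<T_{\rm rev}$, the trajectory lies in the rectangle $Q=[0,p_0]\times[0,1/2]$. Differentiating Eq. (2) yields

$$\dot H=\frac{\dot p}{p}-\frac{\rho(2q-1)}{2q^2(1-q)^2}\,\dot q=\eta_s\,p(2q-1)\big[(1-p)U-V\big]=\frac{(1-p)U-V}{p(1-p)U}\,\dot p. \tag{9}$$

The polynomial $(1-p)U-V$ vanishes at $p=0$ and is therefore divisible by $p$. Since $(1-p)U>0$ on $Q$, the last fraction extends continuously to $Q$. Its absolute value there is at most some $M=M(G,p_0)$. Because $p$ decreases,

$$|H(t)-H(0)|\le M\,(p_0-p(t))\le M\qquad(t<T_{\rm rev}). \tag{10}$$

Now $\frac1{q(1-q)}=\frac1q+\frac1{1-q}$, and $1\le\frac1{1-q}\le2$ on $Q$. Exponentiating Eq. (10) therefore proves Eq. (6) for $t<T_{\rm rev}$.

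### B.2 Consequences

**Depth.** Since $(1-q)^2V$ is continuous and positive on $Q$, Eq. (8) gives $\dot q\asymp\eta_d\,pq^2$. For each fixed $q_0$, Eq. (6) and $q\ge q_0$ then bound $\dot q$ away from zero on $[0,T_{\rm rev})$, so $T_{\rm rev}<\infty$. By continuity, Eq. (6) also holds at $T_{\rm rev}$, where $q=1/2$. Thus $p_{\min}=p(T_{\rm rev})\asymp e^{-\rho/(2q_0)}$.

**Time.** Using $q$ as the variable of integration,

$$\eta_dT_{\rm rev}\asymp\int_{q_0}^{1/2}\frac{dq}{pq^2}\asymp e^{\rho/(2q_0)}\int_{q_0}^{1/2}\frac{e^{-\rho/(2q)}}{q^2}\,dq=\frac2\rho\,e^{\rho/(2q_0)}\left(e^{-\rho}-e^{-\rho/(2q_0)}\right).$$

For $q_0\le1/4$, the last factor lies between $e^{-\rho}-e^{-2\rho}$ and $e^{-\rho}$. Hence $\eta_dT_{\rm rev}\asymp e^{\rho/(2q_0)}$.

**Exposure.** Since $(1-p)^{G-1}\asymp1$ on $Q$, the same substitution gives $\eta_d\tau_{\rm rev}\asymp\int_{q_0}^{1/2}q^{-2}\,dq=q_0^{-1}-2\asymp q_0^{-1}$.

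**Thresholds.** Fix $p_r\in(0,p_0)$. For small $q_0$ we have $p_{\min}<p_r$, so support reaches $p_r$ before $T_{\rm rev}$. At that time, Eq. (6) gives $1/q_0-1/q=O(1)$. Multiplying by $q_0$ gives $q_0/q=1+O(q_0)$, and hence $q/q_0=1+O(q_0)$. ∎
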